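# Domain Adaptation: How Much Quantity Compensates for Quality?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner trained on one distribution and tested on another may hope to make up for the mismatch by seeing more examples. Ben-David, Shalev-Shwartz and Urner showed that this is possible in $[0,1]^d$ under covariate shift, a weight ratio $C$ on boxes, and probabilistic Lipschitzness with profile $\phi$. With $m$ source examples, the Nearest Neighbor rule exceeds twice the Bayes error by at most $\phi(\lambda)+O_d(\lambda C^{-1}m^{-1/(d+1)})$. We reduce this to $\phi(\lambda)+O_d(\lambda^d/(Cm))$. More generally, we determine the optimal excess over $c$ times the Bayes error for every $c\ge1$ and, subject to a normalization, every profile $\phi$. The upper and lower bounds differ by a factor that depends only on $d$. They extend to weight ratios that are assumed only for sufficiently heavy boxes. A single efficient learner attains all the upper bounds at once. It has no parameters and sees no target data, whereas the lower bound holds even for learners that know both marginal distributions.

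## Introduction

In Domain Adaptation (DA), labeled examples come from a *source* distribution and the learned classifier is evaluated on a *target* distribution. Source examples are often plentiful, so it is natural to ask how many of them are needed for a given target error. A learner that uses only these examples is called *conservative*.

The main theorem of (Ben-David, Shalev-Shwartz, and Urner 2012, Theorem 7) gives an answer for the Nearest Neighbor rule. Suppose that the two distributions share a labeling function, that this function is $\phi$-Lipschitz with respect to the target, and that the source weight of every box is at least $C$ times its target weight. Then, for all $\lambda$,

$$\mathbb E[\mathrm{Err}_{P_T}(h_{\rm NN})]\le 2\,\mathrm{opt}(P_T)+\phi(\lambda)+\frac{4\lambda\sqrt d}{C}\,m^{-\frac1{d+1}}.\tag{1}$$

We find the best guarantee that these assumptions allow. We construct a conservative learner whose output $h$ satisfies, for all $\lambda\ge1$ and an absolute constant $K$,

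$$\mathbb E[\mathrm{Err}_{P_T}(h)]\le 2\,\mathrm{opt}(P_T)+\phi(\lambda)+\frac{K(24\lambda\sqrt d)^d}{Cm}.\tag{2}$$

In fixed dimension, making the last term at most $\epsilon$ takes order $(\lambda/(C\epsilon))^{d+1}$ examples in (1), and order $\lambda^d/(C\epsilon)$ examples in (2). For $d\ge2$ the Nearest Neighbor rule does not satisfy (2).

The factor 2 can be lowered as well. For every $\gamma\in[0,1]$, the same classifier satisfies

$$\mathbb E[\mathrm{Err}_{P_T}(h)]\le (1+\gamma)\,\mathrm{opt}(P_T)+\int_0^1\phi\big(\lambda\max\{t,\gamma\}^{1+1/d}\big)\,dt+\frac{K(24\lambda\sqrt d)^d}{Cm},\tag{3}$$

where $\phi$ is taken to equal 1 below 1. This is Theorem 9. Theorem 11 shows that, after optimizing $\lambda$, no learner can improve the excess in (3) by more than a factor depending on $d$.

One consequence is a threshold. For $\phi(\lambda)\asymp\lambda^{-\alpha}$, the Bayes error can be approached at the rate $(Cm)^{-1/(d+2)}$ of ordinary Lipschitz functions exactly when $\alpha>d/(d+1)$.

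**Related work** For deterministic labels, a covering argument already gives an error of order $\phi(\lambda)+\lambda^d/m$. Sample size bounds for such labels appear in (Urner, Wulff, and Ben-David 2013) and, for DA, in (Ben-David and Urner 2012). For noisy Lipschitz labels, $k$ nearest neighbors reduce the factor 2 to $1+\sqrt{8/k}$, with a remainder that is still of order $m^{-1/(d+1)}$ (Shalev-Shwartz and Ben-David 2014, Chapter 19). (Berlind and Urner 2015) give a related guarantee under covariate shift, using target label queries.

The closest minimax results are those of (Kpotufe and Martinet 2021), who extend (Audibert and Tsybakov 2007) to covariate shift. For a Lipschitz labeling function, a bounded weight ratio and no margin condition, they obtain the optimal excess $m^{-1/(d+2)}$ over the Bayes error, and they give a nearly optimal adaptive procedure. In regression, the effective sample size $Cm$ is known from (Pathak, Ma, and Wainwright 2022; Ma, Pathak, and Wainwright 2023), and (Zamolodtchikov 2026) treats unbounded domains. These works also allow unbounded weight ratios, which we do not study. However, they assume global smoothness and compare with the optimal risk itself.

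We therefore do not claim the rate $(Cm)^{-1/(d+2)}$ for Lipschitz functions as new. Our contribution is the optimal dependence on the whole profile $\phi$, on the factor multiplying the Bayes error, and on the weight below which boxes are unconstrained. It does not follow from discarding the points of large Lipschitz constant and applying the known rate to the rest, since that loses a power of $m$ for every polynomial profile (see Corollary 13).

Our learner chooses a resolution separately at each point, an idea that goes back to (Lepski, Mammen, and Spokoiny 1997). In classification it underlies the adaptive neighbor rule of (Balsubramani et al. 2019). Their pointwise guarantee is also governed by weight times squared label bias, and it carries a logarithmic factor. We avoid such a factor by pooling evidence across cells.

Several tools are borrowed. Dyadic partitions are used as in (Scott and Nowak 2006). Our statistics are mixtures and products of likelihood ratios (Robbins 1970; Vovk and Wang 2021). Pooling many weak signals follows the theory of sparse mixture detection (Donoho and Jin 2004), and penalizing a test by its scale follows (Dümbgen and Spokoiny 2001). Transferring a bound of order $1/m$ through the weight ratio is a device also used by (Amortila, Cao, and Krishnamurthy 2024). The lower bound uses Assouad's method (Tsybakov 2009).

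**Notation and basic definitions** The domain is $\mathcal X=[0,1]^d$ with the Euclidean norm, and labels are $\pm1$. The source and target distributions $P_S,P_T$ have marginals $D_S,D_T$. We write $\mathrm{Err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$, and $\mathrm{opt}(P)$ for the Bayes error. The learner receives an i.i.d. sample $(x_1,y_1),\dots,(x_m,y_m)$ from $P_S$. A *box* is a product of intervals, and $|A|$ is the volume of $A$. The letters $K,K_1,K_2,\beta,\beta'$ denote positive absolute constants, and $O(1)$ is likewise absolute.

## Properties of the source and target distributions

The following three properties are those of (Ben-David, Shalev-Shwartz, and Urner 2012).

### Covariate shift

**Definition 1 (Covariate shift).** A pair $(P_S,P_T)$ satisfies *covariate shift* if one Borel function $l:\mathcal X\to[0,1]$ gives the conditional probability of the label $+1$ under both distributions.

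We write $g=2l-1$ for the conditional mean of the label. For every classifier $h$ and every $c\ge1$,

$$\mathrm{Err}_{P_T}(h)-c\,\mathrm{opt}(P_T)=\mathbb E_{x\sim D_T}\Big[|g(x)|\,\mathbf 1_{h(x)g(x)<0}-(c-1)\frac{1-|g(x)|}{2}\Big].\tag{4}$$

### Probabilistic Lipschitzness

Let $L(x)=\sup_{z\ne x}|l(x)-l(z)|/\|x-z\|$.

**Definition 2 (Probabilistic Lipschitzness).** For $\phi:(0,\infty)\to[0,1]$, the function $l$ is *$\phi$-Lipschitz* with respect to $D_T$ if $\Pr_{x\sim D_T}[L(x)>\lambda]\le\phi(\lambda)$ for all $\lambda>0$.

We take $\phi$ to be non-increasing and equal to 1 on $(0,1)$. Any profile can be brought to this form without increasing its values at $\lambda\ge1$.

### Weight ratio assumptions

**Definition 3 (Weight ratio).** Let $C\in(0,1]$ and $\eta\ge0$. The pair has *$\eta$-weight ratio at least $C$* if $D_S(b)\ge C\,D_T(b)$ for every box $b$ with $D_T(b)\ge\eta$.

Let $\mathcal W(\phi,C,\eta)$ be the class of pairs with all three properties. The bounds (1)–(3) concern $\eta=0$. When $\eta>0$, the two marginals may even have disjoint supports.

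### The rate of DA learning

**Definition 4 (Rate).** Fix $\phi,C,\eta,m$ and $c\ge1$, and put $\gamma=\min\{c-1,1\}$. For $t\in(0,1]$ let

$$p(t)=\eta+\frac1{Cmt^2},\qquad \kappa(t)=\Big(\frac{t^{d-1}p(1)}{p(t)}\Big)^{1/d},$$

and define

$$\Phi_c(\lambda)=\int_0^1\phi\big(\lambda\,\kappa(\max\{t,\gamma\})\big)\,dt,\qquad F_c=\inf_{\lambda>0}\big\{\Phi_c(\lambda)+\lambda^dp(1)\big\}.$$

Informally, $p(t)$ is the target weight that a box needs before the sample is sure to reveal a label bias of size $t$ in it. The function $\kappa$ is increasing and $\kappa(1)=1$, so $\Phi_c=\phi$ for $c\ge2$. If $\eta=0$, then $\kappa(t)=t^{1+1/d}$. Also $F_c\ge\min\{1,p(1)\}>0$. We will show that $F_c$ is the optimal rate.

The upper bound uses the weight ratio only through the following fact.

**Observation 5.** *For every box $b$ and every $t\in(0,1]$, we have $D_T(b)/p(t)\le1+mt^2D_S(b)$.*

Indeed, $D_T(b)\le\eta+D_S(b)/C$, and $p(t)$ is at least each of its two summands.

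## General DA-learning

Partition $\mathcal X$ recursively into halves, cycling through the coordinates. The resulting boxes are called *cells*. A cell $A$ of depth $\mathrm{dp}(A)$ has volume $2^{-\mathrm{dp}(A)}$, and the cells of depth $di$ are cubes of side $2^{-i}$. Let $\mathrm{ch}_j(A)$ be the set of $2^j$ cells lying $j$ levels below $A$. Let $n_A$ be the number of sample points in $A$, and let $J=\lceil\log_2m\rceil$.

For a sign $s\in\{+,-\}$, a cell $B$ with $n_B\ge1$ and an integer $j\ge0$, define

$$Z_s(B)=\sum_{a=1}^{\lfloor\sqrt{n_B}\rfloor}\frac1{a(a+1)}\prod_{i:\,x_i\in B}\Big(1+\frac{a\,s\,y_i}{2\sqrt{n_B}}\Big),\qquad w_j(B)=2^{-j}\Big(1+\frac{j^3}{n_B}\Big).$$

Both quantities are set to 0 when $n_B=0$. A large value of $Z_s(B)$ indicates that the labels in $B$ lean towards $s$. For a cell $A$ of depth at most $J$, we pool this evidence over its subcells:

$$V_s(A)=\sum_{j=0}^{J-\mathrm{dp}(A)}2^{-j-1}\prod_{B\in\mathrm{ch}_j(A)}\frac{1+w_j(B)Z_s(B)}{1+w_j(B)}.$$

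The learner computes

$$R_s(x)=\min\big\{|A|^{-4}\,V_s(A):\ x\in A,\ \mathrm{dp}(A)\le J\big\}.$$

It predicts $h(x)=+1$ if $R_+(x)\ge R_-(x)$, and $h(x)=-1$ otherwise. Thus a sign is rejected at $x$ when some large cell around $x$ shows little evidence for it at any resolution. There are fewer than $4m$ cells of depth at most $J$, and $h$ can be computed with $O(m\log^2m)$ arithmetic operations.

The analysis starts with a deterministic fact.

**Lemma 6.** *For every sample, $\sum_{B:\,n_B\ge1}|B|/n_B\le4$, where the sum is over cells.*

*Proof.* Fix $k\ge0$ and consider the cells with $2^k\le n_B<2^{k+1}$. A maximal such cell cannot contain two disjoint ones, so it contains at most one at each depth. The maximal cells are disjoint, so all these cells have total volume at most 2. Their contribution is at most $2^{1-k}$. Now sum over $k$. □

Next we study a single cell. Part (iii) says that even a barely significant bias gains a polynomial factor in $j$ over the weight $2^{-j}$.

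**Lemma 7.** *Condition on $x_1,\dots,x_m$. Let $B$ be a cell, let $n=n_B$, and let $\Delta\in(0,1]$.*

*(i) If $sg\le0$ on $B$, then $\mathbb E[Z_s(B)]\le1$.*

*(ii) If $sg\ge\Delta$ on $B$, then $\mathbb E[(1+Z_s(B))^{-1}]\le24\,e^{-n\Delta^2/32}$.*

*(iii) If $sg\ge\Delta$ on $B$ and $n\Delta^2\ge1$, then for all $j\ge1$,*
$$\mathbb E\big[(1+w_j(B)Z_s(B))^{-1}\big]\le\exp\big(-\beta\,2^{-j}j^3\min\{n,j^3\}\big).$$

*Proof.* The case $n=0$ is trivial. Let $U_a$ be the $a$-th product in $Z_s(B)$, and put $b=a/(2\sqrt n)\le1/2$ and $\tau=\Delta\sqrt n$. The labels are independent with means $g(x_i)$. In case (i) we have $\mathbb E[U_a]\le1$ for all $a$, and the weights $1/(a(a+1))$ sum to at most 1.

Part (ii) is trivial for $\tau<1$. Otherwise take $a=\lfloor\tau\rfloor\ge\tau/2$. Then $\Delta\ge2b$, and

$$\mathbb E\Big[\frac1{1+bsy_i}\Big]=\frac{1-bs\,g(x_i)}{1-b^2}\le\frac{1-2b^2}{1-b^2}\le1-b^2.$$

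Hence $\mathbb E[1/Z_s(B)]\le a(a+1)e^{-a^2/4}\le2\tau^2e^{-\tau^2/16}\le24e^{-\tau^2/32}$.

For (iii), let $k=\min\{j,n\}$ and $a=\lfloor\sqrt k\rfloor$. Since $\tau\ge1$,

$$\mathbb E[U_a]\ge(1+b\Delta)^n\ge e^{a\tau/4}\ge e^{a/4}.$$

Each factor of $U_a$ has mean at least 1 and variance at most $b^2$. Therefore $\mathbb E[U_a^2]/\mathbb E[U_a]^2\le(1+b^2)^n\le e^{j/4}$. Put $W=w_j(B)U_a/(a(a+1))$, so that $W\le w_j(B)Z_s(B)$. By Cauchy–Schwarz,

$$\mathbb E\Big[\frac W{1+W}\Big]\ge\frac{\mathbb E[W]^2}{\mathbb E[W]+\mathbb E[W^2]}\ge\frac12\min\{\mathbb E[W],\,e^{-j/4}\}.$$

Up to absolute constants, $e^{a/4}/(a(a+1))$ is at least $(a+1)^{12}\ge k^6$, and $e^{-j/4}$ is at least $2^{-j}j^6$. Moreover, $w_j(B)k^6$ is at least $2^{-j}j^6$ if $k=j$, and at least $2^{-j}j^3n$ if $k=n$. So $\mathbb E[W/(1+W)]\ge\beta2^{-j}j^3\min\{n,j^3\}$. The claim follows from $1-u\le e^{-u}$. □

The next lemma is the core of the argument. It makes no smoothness assumption, and its constant does not depend on the dimension.

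**Lemma 8.** *Assume covariate shift and an $\eta$-weight ratio of at least $C$. Let $\mathcal Q$ be a fixed family of disjoint cells. Suppose that each $Q\in\mathcal Q$ has a sign $s_Q$ and a number $\Delta_Q\in(0,1]$ such that $s_Qg\ge\Delta_Q$ on $Q$. Then*

$$\mathbb E\Big[\sum_{Q\in\mathcal Q}\frac{|Q|}{p(\Delta_Q)}\,D_T\big(\{x\in Q:h(x)\ne s_Q\}\big)\Big]=O(1).$$

*Proof.* We use only that $h(x)\ne s$ implies $R_s(x)\le R_{-s}(x)$. The two signs can therefore be treated separately and symmetrically, and we assume $s_Q=+$ for all $Q$.

Put $t_Q=m\Delta_Q^2D_S(Q)$. By Observation 5, the term of $Q$ is at most $|Q|(1+t_Q)$. We will repeatedly use $\sum_Q|Q|\le1$. Cells deeper than $J$ have $|Q|\le1/m$, so together they contribute at most 2. Cells with $t_Q<2$ contribute at most 3. Remove both kinds from $\mathcal Q$.

Given the sample points, the statistics of disjoint cells are independent. Lemma 7(i) thus gives $\mathbb E[V_-(Q)]\le1$. For a cell $A\subseteq Q$, put $u_A=m\Delta_Q^2D_S(A)$. Averaging Lemma 7(ii) over the binomial variable $n_A$, and using $1-e^{-v}\ge v/2$ on $[0,1]$, gives

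$$\mathbb E\big[(1+Z_+(A))^{-1}\big]\le24\,e^{-u_A/64}.\tag{5}$$

Say that a cell $A$ of depth at most $J$ *beats* $Q$ if $|A|^{-4}V_+(A)\le|Q|^{-4}V_-(Q)$. If $x\in Q$ and $h(x)=-1$, then some cell containing $x$ beats $Q$. That cell is either contained in $Q$ or is a proper ancestor of $Q$.

*Step 1: cells contained in $Q$.* Let $A\in\mathrm{ch}_j(Q)$ with $j\ge0$. The first term of $V_+(A)$ shows that $V_+(A)\ge(1+Z_+(A))/4$. By Markov's inequality, Cauchy–Schwarz and (5),

$$\Pr[A\text{ beats }Q]\le4^{-j}\,\mathbb E\sqrt{V_-(Q)/V_+(A)}\le10\cdot4^{-j}e^{-u_A/128}.$$

Observation 5 gives $D_T(A)/p(\Delta_Q)\le1+u_A$. So the expected contribution of $A$ is $O(1)\,4^{-j}|Q|$. Summing over the $2^j$ cells $A$, over $j$ and over $Q$ gives $O(1)$.

It remains to bound the expectation of $\sum|Q|\,t_Q$ over the cells $Q$ that are beaten by a proper ancestor.

*Step 2: a strong signal can only be beaten from far above.* Call $Q$ *regular* if

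$$n_Q\ge mD_S(Q)/2,\qquad V_-(Q)\le t_Q,\qquad 1+Z_+(Q)\ge e^{t_Q/128}.$$

By the Chernoff bound, Markov's inequality and (5), these conditions fail with probabilities at most $e^{-t_Q/8}$, $1/t_Q$ and $24e^{-t_Q/128}$. Hence $t_Q\Pr[Q\text{ is not regular}]=O(1)$, and the irregular cells contribute $O(1)$.

A *pair* $(A,j)$ consists of a cell and an integer $j\ge1$ with $\mathrm{dp}(A)+j\le J$. Define

$$\nu(A,j)=2^{-j}\sum_{B\in\mathrm{ch}_j(A),\ n_B\ge1}\frac1{n_B}\ \le\ 1.$$

The weights $w_j(B)$ over $\mathrm{ch}_j(A)$ sum to at most $1+j^3\nu(A,j)$. Therefore

$$V_+(A)\ge2^{-j-1}e^{-1-j^3\nu(A,j)}\prod_{B\in\mathrm{ch}_j(A)}\big(1+w_j(B)Z_+(B)\big).\tag{6}$$

Suppose that $A$ beats a regular cell $Q\in\mathrm{ch}_j(A)$. Then $V_+(A)\le16^jt_Q$. In (6), every factor of the product is at least 1, and the factor of $Q$ is at least $2^{-j}e^{t_Q/128}$. It follows that

$$t_Q/128-\ln t_Q\le1+j^3+(6j+1)\ln2\le7j^3.$$

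So there are absolute constants $K_1\ge2$ and $K_2$ for which

$$t_Q\le K_1j^3\qquad\text{and}\qquad V_+(A)\le e^{K_2j}.\tag{7}$$

*Step 3: pooling the weak signals.* Call a pair $(A,j)$ *quiet* if $V_+(A)\le e^{K_2j}$. For $1\le i\le J$, let $\mathcal A_i$ consist of the maximal cells $A$ for which $(A,i-\mathrm{dp}(A))$ is a quiet pair. The cells of $\mathcal A_i$ are disjoint. Define

$$\mathcal Q(A,j)=\{Q\in\mathcal Q\cap\mathrm{ch}_j(A):\ n_Q\ge mD_S(Q)/2,\ t_Q\le K_1j^3\},\qquad T(A,j)=2^{-j}\sum_{Q\in\mathcal Q(A,j)}t_Q.$$

Let $Q$ be a regular cell of depth $i$ that is beaten by a proper ancestor. By (7), that ancestor lies in some $A\in\mathcal A_i$, and $Q\in\mathcal Q(A,i-\mathrm{dp}(A))$. It therefore suffices to bound the expectation of

$$\sum_{i=1}^J\ \sum_{A\in\mathcal A_i}|A|\;T\big(A,\,i-\mathrm{dp}(A)\big).\tag{8}$$

Condition on the sample points. This fixes $\mathcal Q(A,j)$, $T(A,j)$ and $\nu(A,j)$ for all pairs. Every $Q\in\mathcal Q(A,j)$ satisfies $n_Q\Delta_Q^2\ge t_Q/2\ge1$ and $t_Q\le K_1\min\{n_Q,j^3\}$. With $\beta'=\beta/K_1$, Lemma 7(iii) and independence give

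$$\mathbb E\prod_{Q\in\mathcal Q(A,j)}\big(1+w_j(Q)Z_+(Q)\big)^{-1}\le e^{-\beta'j^3T(A,j)}.$$

If $(A,j)$ is quiet, then by (6) this product is at least $\exp(-(K_2+3)j-j^3\nu(A,j))$. Markov's inequality yields

$$\Pr[(A,j)\text{ is quiet}]\le\exp\big((K_2+3)j+j^3\nu(A,j)-\beta'j^3T(A,j)\big).$$

Call the pair *heavy* if $\beta'T(A,j)>\nu(A,j)+(K_2+5)/j^2$. A heavy pair is quiet with probability at most $e^{-2j}$. Each $Q$ has at most one ancestor $j$ levels above it. So the expected contribution of heavy pairs to (8) is at most

$$\sum_{j\ge1}e^{-2j}K_1j^3\sum_{Q\in\mathcal Q}|Q|=O(1).$$

*Step 4: the remaining pairs.* Their contribution to (8) is at most $1/\beta'$ times

$$\sum_i\sum_{A\in\mathcal A_i}|A|\,\nu\big(A,i-\mathrm{dp}(A)\big)\;+\;(K_2+5)\sum_i\sum_{A\in\mathcal A_i}\frac{|A|}{(i-\mathrm{dp}(A))^2}.$$

The first double sum counts each term $|B|/n_B$ at most once, so it is at most 4 by Lemma 6.

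For the second, put $j_i(x)=i-\mathrm{dp}(A)$ whenever $x\in A\in\mathcal A_i$. A quiet pair stays quiet when $j$ increases. So, for $i<J$, every cell of $\mathcal A_i$ lies in a cell of $\mathcal A_{i+1}$, and $j_{i+1}(x)\ge j_i(x)+1$. For each $x$, the defined values $j_i(x)$ are thus distinct positive integers. The second double sum equals $\int_{\mathcal X}\sum_ij_i(x)^{-2}\,dx\le\pi^2/6$. □

We can now prove the main upper bound.

**Theorem 9.** *There is an absolute constant $K$ such that the following holds for all $d,m,\phi,C,\eta$. For every pair in $\mathcal W(\phi,C,\eta)$, every $c\ge1$ and every $\lambda>0$,*

$$\mathbb E[\mathrm{Err}_{P_T}(h)]\le c\,\mathrm{opt}(P_T)+\Phi_c(\lambda)+K(24\lambda\sqrt d)^d\Big(\eta+\frac1{Cm}\Big).$$

*In particular, taking $K\ge1$, we have $\mathbb E[\mathrm{Err}_{P_T}(h)]-c\,\mathrm{opt}(P_T)\le K(24\sqrt d)^dF_c$.*

*Proof.* Draw $x\sim D_T$ independently of the sample. Let $\Lambda=\max\{L(x),1\}$, so that $\Pr[\Lambda>v]\le\phi(v)$ for all $v>0$. Define

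$$G=\min\{1,3|g(x)|\}\cdot\mathbf 1\big[h(x)g(x)<0\text{ and }|g(x)|\ge\gamma/3\big].$$

The integrand of (4) is nonpositive when $|g(x)|<\gamma/3$. Hence $\mathbb E[\mathrm{Err}_{P_T}(h)]-c\,\mathrm{opt}(P_T)\le\mathbb E[G]$. Also, $G\ge\gamma$ whenever $G>0$.

Call a cell *flat* if $g$ has a constant nonzero sign on it and $\sup|g|\le3\inf|g|$ there. Let $\mathcal Q$ be the family of maximal flat cells, with $\Delta_Q=\inf_Q|g|$.

Suppose that $G>0$ and $\Lambda<\infty$, and put $r=|g(x)|/(4\sqrt d\,\Lambda)$. Some cubic cell containing $x$ has side in $(r/2,r]$. On this cell, $g$ differs from $g(x)$ by at most $2\Lambda\sqrt d\,r=|g(x)|/2$, so the cell is flat. Thus $x$ lies in some $Q\in\mathcal Q$ with

$$h(x)\ne s_Q,\qquad |Q|\ge\Big(\frac{G}{24\sqrt d\,\Lambda}\Big)^d,\qquad\Delta_Q\ge\frac{|g(x)|}3\ge\frac G9.$$

The last inequality gives $p(\Delta_Q)\le81\,p(G)$. Let $M=(G/\Lambda)^d/p(G)$, with $M=0$ if $G=0$ or $\Lambda=\infty$. Lemma 8 now yields

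$$\mathbb E[M]\le K(24\sqrt d)^d.\tag{9}$$

Suppose again that $G>0$. If $\Lambda\le\lambda\kappa(G)$, the definition of $\kappa$ gives $G\le\lambda^dp(1)M$. Otherwise $\Lambda>\lambda\kappa(\max\{t,\gamma\})$ for all $t\in(0,G]$, because $\kappa$ is increasing and $G\ge\gamma$. In all cases,

$$G\le\lambda^dp(1)\,M+\int_0^1\mathbf 1\big[\Lambda>\lambda\kappa(\max\{t,\gamma\})\big]\,dt.$$

Take expectations and apply (9). □

Setting $\eta=0$ gives (3). Setting $c=2$ gives the following extension of (2).

**Corollary 10.** *For every pair in $\mathcal W(\phi,C,\eta)$ and every $\lambda\ge1$,*

$$\mathbb E[\mathrm{Err}_{P_T}(h)]\le2\,\mathrm{opt}(P_T)+\phi(\lambda)+K(24\lambda\sqrt d)^d\Big(\eta+\frac1{Cm}\Big).$$

**Remark 1:** A sharper analysis of the Nearest Neighbor rule could not give Corollary 10 for $d\ge2$. Let $m=k^d$, and let $D_T$ be uniform on the centers of the $m$ grid cubes of side $1/k$. Let $D_S$ be the equal mixture of $D_T$ and the uniform distribution on $\mathcal X$. Let $l(z)$ be the distance from $z$ to the nearest center, truncated at 1. Then $l$ is 1-Lipschitz, the weight ratio is at least $1/2$, and $\mathrm{opt}(P_T)=0$.

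With probability $\Omega_d(1)$, a given cube contains exactly one sample point, at distance between $1/(4k)$ and $1/(2k)$ from its center. That point is the nearest neighbor of the center, and its label is $+1$ with probability at least $1/(4k)$. So $h_{\rm NN}$ has expected error $\Omega_d(m^{-1/d})$, whereas $h$ has expected error $O_d(1/m)$.

## Limits of DA-learning

We now show that Theorem 9 is tight for each profile separately. We require $\phi=1$ on $(0,16)$. This normalization leaves the labeling function room to vary over its full range within the unit cube.

**Theorem 11.** *Suppose that $\phi=1$ on $(0,16)$, and that $\eta=0$ or $C\le1/2$. Let $m\ge1$ and $c\ge1$. Consider any learner, possibly randomized, that receives $m$ labeled source examples and is told $D_S$ and $D_T$. Then for some pair in $\mathcal W(\phi,C,\eta)$, its output $f$ satisfies*

$$\mathbb E[\mathrm{Err}_{P_T}(f)]-c\,\mathrm{opt}(P_T)\ge16^{-(d+4)}F_c.$$

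*Proof.* We fix the two marginals and choose the labeling function at random. The target consists of atoms, divided into classes according to their label bias.

*The classes.* Put $\epsilon=F_c/2$ and choose $\lambda$ with $\lambda^dp(1)=\epsilon$. By the definition of $F_c$, we have $\Phi_c(\lambda)\ge\epsilon$. For integers $a\ge1$, let $t_a=\max\{2^{-a},\gamma\}$ and $\lambda_a=\lambda\kappa(t_a)$. Both sequences are non-increasing, and

$$\lambda_a^d=\epsilon\,t_a^{d-1}/p(t_a).\tag{10}$$

Let $q_1=\phi(\lambda_1)$, and let $q_a=\phi(\lambda_a)-\phi(\lambda_{a-1})\ge0$ for $a\ge2$. Splitting the integral into dyadic intervals gives

$$\epsilon\le\Phi_c(\lambda)\le\sum_a2^{-a}\phi(\lambda_a)=2\sum_a2^{-a}q_a\le2\sum_at_aq_a.$$

Put $\theta=2^{-10}16^{-d}$. We can choose $\mu_a\in[0,\theta q_a]$, only finitely many of them nonzero, with

$$\sum_{a\ge1}t_a\mu_a=\theta\epsilon/4.\tag{11}$$

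Keep only the indices with $\mu_a>0$, and set

$$\Delta_a=\min\{1,4t_a\},\qquad r_a=\frac{\Delta_a}{\max\{\lambda_a,16\}},\qquad N_a=\Big\lceil\frac{256\mu_a}{p(t_a)}\Big\rceil,\qquad\omega_a=\frac{\mu_a}{N_a}\le\frac{p(t_a)}{256}.$$

Add a class 0 with $\Delta_0=1$, $r_0=1/16$, $N_0=1$ and $\omega_0=1-\sum_{a\ge1}\mu_a$.

If $a\ge2$ and $q_a>0$, then $t_a<t_{a-1}$, which forces $t_{a-1}=2^{1-a}$. So every retained class $a\ge1$ has $t_a\le2^{1-a}$. Consequently $\sum_{a\ge0}\Delta_a\le5$.

*The geometry.* Class $a$ receives $N_a$ disjoint open cubes of side $2r_a$, placed in its own slab perpendicular to the first axis. A layer of width $2r_a$ holds at least $(4r_a)^{1-d}$ such cubes, so a slab of width $2r_a+(N_a-1)(4r_a)^d$ suffices. Arrange the slabs in increasing order of $a$, leaving a gap of width $\Delta_a/16$ after slab $a$. Since $r_a\le\Delta_a/16$ and $r_a\le4t_a/\lambda_a$, equations (10) and (11) bound the total width by

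$$\frac3{16}\sum_{a\ge0}\Delta_a+\sum_{a\ge1}\frac{256\mu_a}{p(t_a)}\Big(\frac{16t_a}{\lambda_a}\Big)^d\le\frac{15}{16}+\frac{256\cdot16^d}{\epsilon}\sum_{a\ge1}t_a\mu_a=1.$$

So the cubes fit in $\mathcal X$.

The target gives weight $\omega_a$ to the center $x$ of each cube of class $a$. On that cube let $g=\sigma_x\Delta_a$, where the signs $\sigma_x$ are independent and uniform. Outside the cubes, and in particular on their faces, let $g=0$.

*Probabilistic Lipschitzness.* Let $x$ be a center of class $a$, and let $z$ lie outside its cube. If $|g(z)|\le\Delta_a$, then $|l(z)-l(x)|\le\Delta_a$ and $\|z-x\|\ge r_a$. Otherwise $z$ lies in a cube of some class $a'<a$. Then $|l(z)-l(x)|\le\Delta_{a'}$, and the gap after slab $a'$ gives $\|z-x\|\ge\Delta_{a'}/16$.

Thus $L(x)\le\max\{\lambda_a,16\}$ for $a\ge1$, and $L(x)\le16$ for $a=0$. For $v\ge16$, it follows that

$$D_T(\{L>v\})\le\sum_{a\ge1:\ \lambda_a>v}q_a\le\phi(v),$$

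because the sum telescopes. For $v<16$ there is nothing to check.

*The source.* Call a class $a\ge1$ *hidden* if $\eta>1/(Cmt_a^2)$. In a hidden class, $\omega_a<\eta$. For each cube of a hidden class, put source weight $C\omega_a$ at each of its $2d$ face centers. For every other cube, put source weight $C\omega_a$ at its center. Weights placed at the same point are added.

If there are no hidden classes, the total weight is $C\le1$. Otherwise $\eta>0$, so $C\le1/2$, and the total is at most $C(1+2d\theta)\le1$. Put the remaining weight at the center of class 0.

Let $b$ be a box with $D_T(b)\ge\eta$. If $b$ contains a hidden center $x$ of class $a$, then it also contains another center, since $\omega_a<\eta$. That center differs from $x$ by at least $r_a$ in some coordinate. Being a product of intervals, $b$ therefore contains a face center of the cube of $x$. So every center in $b$ brings source weight at least $C$ times its target weight, and $D_S(b)\ge CD_T(b)$. The pair belongs to $\mathcal W(\phi,C,\eta)$ for every choice of signs.

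*The error.* Fix a center $x$ of class $a\ge1$, and condition on all signs other than $\sigma_x$. If the class is hidden, the sample is independent of $\sigma_x$. If it is not, then $p(t_a)\le2/(Cmt_a^2)$, and so $mC\omega_a\Delta_a^2\le1/8$. The two laws of the sample corresponding to $\sigma_x=\pm1$ then have Hellinger affinity

$$\rho=\Big(1-C\omega_a\big(1-\sqrt{1-\Delta_a^2}\big)\Big)^m\ge1-mC\omega_a\Delta_a^2\ge\frac78.$$

Their total variation distance is at most $\sqrt{1-\rho^2}<1/2$. In either case, $\Pr[f(x)\ne\sigma_x]\ge1/4$.

The integrand of (4) at $x$ therefore has expectation at least $\Delta_a/4-(c-1)(1-\Delta_a)/2$. If $\Delta_a=1$, this equals $1/4\ge t_a/4$. If $\Delta_a=4t_a<1$, then $c-1=\gamma\le t_a$, and it is at least $t_a/2$. Class 0 contributes a nonnegative amount. By (11), the expected excess, averaged over the signs, is at least

$$\frac14\sum_{a\ge1}t_a\mu_a=\frac{\theta F_c}{32}\ge16^{-(d+4)}F_c.$$

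Some choice of signs attains at least this average. □

**Remark 2:** When $\eta=0$, the rate $F_c$ depends on $C$ and $m$ only through $Cm$, and $C=1$ is learning from the target itself. So, for every profile in Theorem 11 and every $c$, a source sample of size $m/C$ has the same minimax guarantee as a target sample of size $m$, up to a factor depending on $d$. Unlabeled target data cannot improve the guarantee by more than such a factor.

We end by evaluating the rate in two cases, both with $\eta=0$.

**Corollary 12.** *Let $\lambda_0\ge16$, $\gamma\in[0,1]$ and $0<\epsilon<16^{-(d+4)}$. For $\lambda_0$-Lipschitz labeling functions, the source sample size necessary and sufficient to guarantee expected error $(1+\gamma)\,\mathrm{opt}(P_T)+\epsilon$ is*

$$\Theta_d\left(\frac{\lambda_0^d}{C\,\epsilon\,\max\{\gamma,\epsilon\}^{d+1}}\right).$$

*Proof.* Here $\phi(v)=\mathbf 1_{v<\lambda_0}$. Put $z=\lambda_0^d/(Cm)$ and substitute $\lambda=\lambda_0u^{-1-1/d}$. This gives

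$$F_{1+\gamma}=\inf_{u>0}\big\{\min\{u,1\}\mathbf 1_{u>\gamma}+zu^{-(d+1)}\big\}.$$

Let $\delta\in(0,1]$. If $z\le\delta\max\{\gamma,\delta\}^{d+1}$, then taking $u=\max\{\gamma,\delta\}$ shows that $F_{1+\gamma}\le2\delta$. Conversely, a value below $\delta$ in the infimum requires $u\le\max\{\gamma,\delta\}$ and $z<\delta u^{d+1}$. Apply Theorems 9 and 11 with $\delta$ equal to suitable $d$-dependent multiples of $\epsilon$. □

**Corollary 13.** *Let $\phi(\lambda)=\min\{1,(16/\lambda)^\alpha\}$ with $\alpha>0$, and let $n=Cm\to\infty$. Up to factors depending on $d,\alpha,c$, the minimax value of $\mathbb E[\mathrm{Err}_{P_T}]-c\,\mathrm{opt}(P_T)$ is*

$$\begin{cases}n^{-\alpha/(\alpha+d)}&\text{if }c>1,\text{ or if }c=1\text{ and }\alpha<\frac d{d+1},\\[2pt] n^{-1/(d+2)}(\log n)^{(d+1)/(d+2)}&\text{if }c=1\text{ and }\alpha=\frac d{d+1},\\[2pt] n^{-1/(d+2)}&\text{if }c=1\text{ and }\alpha>\frac d{d+1}.\end{cases}$$

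*Proof.* For $c>1$ we have $\phi(\lambda)\le\Phi_c(\lambda)\le\phi(\lambda\gamma^{1+1/d})$, so $\Phi_c(\lambda)\asymp\lambda^{-\alpha}$ for large $\lambda$. For $c=1$ and $\lambda\ge16$, put $u=(16/\lambda)^{d/(d+1)}$. Then

$$\Phi_1(\lambda)=u+\int_u^1(u/t)^{\alpha(d+1)/d}\,dt.$$

For large $\lambda$ this has order $\lambda^{-\alpha}$, $\lambda^{-d/(d+1)}\log\lambda$ or $\lambda^{-d/(d+1)}$, according as $\alpha$ is below, at or above $d/(d+1)$. Balance it with $\lambda^d/n$ and apply Theorems 9 and 11. □

For comparison, optimizing (1) at fixed $C$ gives the exponent $\alpha/((\alpha+1)(d+1))$. Balancing $\phi(\lambda)$ against the known Lipschitz rate $(\lambda^d/n)^{1/(d+2)}$ gives $\alpha/(\alpha(d+2)+d)$. Both are strictly smaller than the corresponding exponents above. For $d=2$ and $\alpha=1$, both equal $1/6$. The optimal exponents are $1/3$ against twice the Bayes error and $1/4$ against the Bayes error itself.

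## Conclusion and Open Questions

Under covariate shift, probabilistic Lipschitzness and a weight ratio on boxes, the quantity $F_c$ describes what a source sample can achieve. One conservative learner attains it without knowing any parameter of the problem.

Three questions remain. First, we did not optimize constants: $K$ is large, and our bounds differ by a factor of $O(\sqrt d)^d$, so the exact dependence on the dimension is open. Second, our guarantees hold in expectation, and we do not know the optimal dependence on a confidence parameter. Third, the lower bound for $\eta>0$ assumes $C\le1/2$. It would be interesting to know how the cost of unconstrained light boxes changes as $C$ approaches 1.
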